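# Uniqueness of Ordinal Embedding above Dimension $d-1$

Claude

*Autonomous unpublished manuscript*

## Abstract

An ordinal embedding of a finite set in $\mathbb R^d$ is a second configuration in $\mathbb R^d$ that reproduces given comparisons between distances. Such embeddings are known to approach a similar copy of the original points when these fill an open region. We show that for $d\ge2$ no open region is needed. Triple comparisons force uniform convergence whenever the points fill a compact set of packing dimension greater than $d-1$, and this threshold is sharp. For $d\ge3$ we also determine the worst-case error. If the points are $\varepsilon$-dense in a set whose $s$-dimensional Hausdorff content is bounded below, where $d-1<s\le d$, the error is $O(\varepsilon^{s-d+1})$. This is optimal for every $s$.

**Keywords:** non-metric multidimensional scaling, isotonic mapping, Hausdorff dimension, convergence rate

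## 1. Introduction

Suppose that points $x_1,\dots,x_n\in\mathbb R^d$ are observed only through answers to questions of the form "is $|x_i-x_j|<|x_k-x_l|$?". These are called quadruple comparisons, and those with $i=k$ are called triple comparisons. No similarity transformation changes the answers. The uniqueness problem, which goes back to Shepard (1966), asks whether this is the only ambiguity left as $n\to\infty$.

Kleindessner and von Luxburg (2014, Theorem 4) proved uniform convergence to a similarity for quadruple comparisons. They assume that the points become dense in a ball, or in a finite union of balls whose interiors form a connected set. Arias-Castro (2017) extended consistency to triples and to bounded connected open sets. For $\varepsilon$-dense samples he proved the rate $O(\varepsilon)$ for quadruples, and he reported $O(\sqrt\varepsilon)$ for triples under a regularity condition on the boundary. Ellenberg and Jain (2019) found the optimal exponent on an interval.

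The weakest assumption on the domain that we know of is due to Arias-Castro, Berenfeld and Kane (2023, Theorem 3.3), who ask only that it have nonempty interior. Their conclusion concerns pointwise limits, and their Remark 3.4 raises the question of a uniform rate. The spherical analogue of Coda and Arias-Castro (2026) also assumes nonempty interior.

We determine how large the domain has to be, and how its size governs the error.

- For $d\ge2$, triple comparisons give uniform convergence on **every compact set of dimension greater than $d-1$**. The set may have measure zero and be totally disconnected. In dimension exactly $d-1$, even quadruple comparisons can fail.
- For $d\ge3$, the worst-case error on $s$-dimensional sets has **exact order $\varepsilon^{s-d+1}$**. In particular, triples give the rate $O(\varepsilon)$ on every compact set of positive volume. This answers the question of Arias-Castro, Berenfeld and Kane for $d\ge3$, with the best possible rate.

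The earlier proofs place prescribed configurations, such as midpoints and cross-polytopes, inside the domain. A thin set need not contain them. We work instead with the directions in which the set is seen from one of its own points.

## 2. Setup, definitions and notation

**Definition 1 (Isotonic functions)** *Let $\Omega\subseteq\mathbb R^d$ and $\delta\ge0$. A function $f:\Omega\to\mathbb R^d$ is $\delta$-weakly isotonic if for all $x,y,z\in\Omega$,*
$$|x-y|+\delta<|x-z|\ \Longrightarrow\ |f(x)-f(y)|<|f(x)-f(z)|.$$
*It is weakly isotonic if this holds with $\delta=0$. It is isotonic if $|x-y|<|z-w|$ implies $|f(x)-f(y)|<|f(z)-f(w)|$ for all $x,y,z,w\in\Omega$.*

A similarity is a map $x\mapsto\lambda Ox+c$ with $\lambda>0$ and $O$ orthogonal. For a function $\varphi$ on a finite set $X$ we put
$$\operatorname{err}(\varphi)=\inf_{S\text{ similarity}}\ \max_{x\in X}|S(\varphi(x))-x|.$$
This controls the error used in the earlier work. If $|S\varphi-\mathrm{id}|\le e\le\operatorname{diam}(X)/4$ on $X$ and $|\varphi|\le R$, then $S$ has scale at least $\operatorname{diam}(X)/(4R)$. Hence $|\varphi-S^{-1}|\le4Re/\operatorname{diam}(X)$ on $X$.

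We write $B(x,r)$ for the closed ball, $X^\varepsilon$ for the closed $\varepsilon$-neighborhood of $X$, and $\operatorname{dir}(x,y)=(y-x)/|y-x|$. The uniform probability measures on the unit sphere $\mathbb S$ and on $\mathbb S\cap v^\perp$ are $\sigma$ and $\sigma_v$. "Almost every orthogonal pair" refers to the measure $\sigma(dv)\sigma_v(dw)$, which is symmetric in $v$ and $w$. The Funk transform is $\mathcal Rf(v)=\int f\,d\sigma_v$.

**Definition 2 (Full points)** *A point $x$ of a set $K$ is full if for every $v\in\mathbb S$ there are $y_j\in K\setminus\{x\}$ such that $y_j\to x$ and $\operatorname{dir}(x,y_j)$ tends to $v$ or to $-v$.*

The Hausdorff content $\mathcal H^s_\infty(K)$ is the infimum of $\sum_i(\operatorname{diam}K_i)^s$ over countable covers of $K$. The packing dimension $\dim_PK$ is the infimum of $\sup_i\overline{\dim}_BK_i$ over countable covers by bounded sets, where $\overline{\dim}_B$ is the upper box dimension. It is at least the Hausdorff dimension. We use two classical results (Mattila, 1995, Chapters 8 and 9).

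- *Frostman's lemma.* A compact set $K$ carries a measure $\mu$ of mass at least $c_d\mathcal H^s_\infty(K)$ with $\mu(B(x,r))\le r^s$ for all $x$ and $r$.
- *Marstrand's theorem.* If a compactly supported measure in the plane satisfies this growth bound with $s>1$, then its projection onto almost every line through the origin is absolutely continuous.

## 3. Main results

The first theorem concerns convergence and is proved in Section 4. The second gives the rate and is proved in Section 5.

**Theorem 3 (Dimension above $d-1$ implies uniqueness)** *Let $d\ge2$. Call a compact set $K\subseteq\mathbb R^d$ admissible if $\dim_PK>d-1$, or if $d\ge3$ and $K$ has three non-collinear full points.*

1. *Global version: Let $K$ be admissible, and let $X_n$ be finite sets converging to $K$ in Hausdorff distance. Let $\varphi_n:X_n\to\mathbb R^d$ be $\delta_n$-weakly isotonic with $\delta_n\to0$. Then $\operatorname{err}(\varphi_n)\to0$.*
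2. *Local version: Let $K_1,\dots,K_k$ be admissible. Let $(x_n)$ be a sequence in their union whose terms in $K_i$ are dense in $K_i$ for each $i$. Assume that for each $i\ge2$ there is $j<i$ such that $K_i\cap K_j$ contains $d+1$ affinely independent terms. If $\varphi_n:\{x_1,\dots,x_n\}\to\mathbb R^d$ is weakly isotonic on the points of each $K_i$, then $\operatorname{err}(\varphi_n)\to0$.*

For $d\ge2$ this contains both parts of the theorem of Kleindessner and von Luxburg. For $d\ge3$, Lemma A in Appendix A shows that a compact set is admissible unless countably many Lipschitz hypersurfaces cover it. The restriction $d\ge2$ is necessary, since two distant intervals on a line can be moved further apart (Ellenberg and Jain, 2019, Example 2).

**Theorem 4 (Error rate)** *Let $d\ge3$, $d-1<s\le d$ and $\kappa>0$. There is a constant $C=C(d,s,\kappa)$ with the following property. If $X\subseteq B(0,1)$ is finite, $0<\varepsilon\le1$ and $\mathcal H^s_\infty(X^\varepsilon)\ge\kappa$, then every $\varepsilon$-weakly isotonic $\varphi:X\to\mathbb R^d$ satisfies*
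$$\operatorname{err}(\varphi)\le C\,\varepsilon^{\,s-d+1}.$$

The hypothesis holds whenever part of $X$ is $\varepsilon$-dense in a set of content at least $\kappa$. The remaining points of $X$ may lie anywhere in the ball, and the bound covers them too. Appendix B shows that the threshold and the exponent cannot be improved.

**Proposition 5 (Sharpness)** *Let $d\ge2$, $d-1<s\le d$ and $\gamma=s-d+1$.*

1. *There are a compact set $K$ of Hausdorff and packing dimension $d-1$, finite subsets $X_n\to K$, and isotonic maps $\varphi_n$ on $X_n$ with $\operatorname{err}(\varphi_n)\ge1/5$.*
2. *There is $\kappa_0(d)>0$ such that for every $\varepsilon\in(0,1]$ there exist a compact $K\subseteq B(0,1)$ with $\mathcal H^s_\infty(K)\ge\kappa_0$, a finite $\varepsilon$-dense set $X\subseteq K$, and an isotonic map $\varphi$ on $X$ with $\operatorname{err}(\varphi)\ge\varepsilon^\gamma/5000$.*
3. *In Part 2, a single set $K$ serves for a sequence $\varepsilon\to0$ if the bound is replaced by $\varepsilon^\gamma/\log(1/\varepsilon)$. For $s=d$, a single set with nonempty interior serves without this loss.*

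## 4. Proof of Theorem 3 (the dimension threshold)

We work in the setting of Part 1. For $y\in K$, let $y^n$ be a nearest point of $X_n$. The first lemma adapts the packing argument of Arias-Castro (2017, Lemmas 3 and 4).

**Lemma 6 (Short segments stay short and keep their side)** *Let $x$ be a non-isolated point of $K$, and let $\rho,\tau\in(0,1)$. There is $r>0$ such that the following holds for all large $n$ and all $y,z,z'\in X_n$ with $|y-x|\ge\rho$ and $z,z'\in B(x,r)$.*

1. $|\varphi_n(z)-\varphi_n(x^n)|\le\tau|\varphi_n(y)-\varphi_n(x^n)|$.
2. *If $|z-z'|>\delta_n/r$ and $\langle\operatorname{dir}(x,y),\operatorname{dir}(z,z')\rangle\ge\tau$, then*
$$\big\langle\operatorname{dir}(\varphi_n(x^n),\varphi_n(y)),\ \operatorname{dir}(\varphi_n(z),\varphi_n(z'))\big\rangle\ge-\tau.$$

**Proof** Take $N>(1+2/\tau)^d$ points $y_1,\dots,y_N\in K\setminus\{x\}$ with $|y_1-x|<\rho$ and $|y_{i+1}-x|<|y_i-x|/2$. Let $r<|y_N-x|$. For $i<j$ we have $|y_j-y_i|>|y_j-x|$, so for large $n$
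$$|\varphi_n(y_j^n)-\varphi_n(y_i^n)|>|\varphi_n(y_j^n)-\varphi_n(x^n)|>|\varphi_n(z)-\varphi_n(x^n)|.$$
All points $\varphi_n(y_i^n)$ lie within $R=|\varphi_n(y)-\varphi_n(x^n)|$ of $\varphi_n(x^n)$. A ball of radius $R$ cannot hold $N$ points that are $\tau R$-separated. This proves the first claim.

For the second, let $D\ge1$ bound the diameters of the $X_n$, and require also $r\le\rho\tau/(2D)$. Then
$$|y-z|^2-|y-z'|^2=2\big\langle y-\tfrac{z+z'}2,\,z'-z\big\rangle\ge\rho\tau|z-z'|,$$
so $|y-z|-|y-z'|>\delta_n$. It follows that
$$\big\langle\varphi_n(y)-\tfrac{\varphi_n(z)+\varphi_n(z')}2,\ \varphi_n(z')-\varphi_n(z)\big\rangle>0.$$
By the first claim, the midpoint in this expression is within $\tau R$ of $\varphi_n(x^n)$. ■

Now fix a full point $x$. We consider two kinds of pairs in $\mathbb S\times\mathbb S$, each arising along some sequence of indices $n\to\infty$.

- A *long pair* is a limit of $\big(\operatorname{dir}(x,y_n),\operatorname{dir}(\varphi_n(x^n),\varphi_n(y_n))\big)$, where $y_n\in X_n$ stays away from $x$.
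- A *short pair* is a limit of $\big(\operatorname{dir}(z_n,z_n'),\operatorname{dir}(\varphi_n(z_n),\varphi_n(z_n'))\big)$, where $z_n\ne z_n'$ in $X_n$ tend to $x$ and $\delta_n/|z_n-z_n'|\to0$.

**Lemma 7 (A map on directions)** *After passing to a subsequence, there is an odd Borel map $\Psi:\mathbb S\to\mathbb S$ such that*
$$\langle u,v\rangle>0\ \Longrightarrow\ \langle e,\Psi(v)\rangle\ge0\qquad\text{for all }v\in\mathbb S\tag{1}$$
*whenever $(u,e)$ is a long pair, a short pair, or equal to $(u,\Psi(u))$.*

**Proof** Pass to a subsequence along which $\psi(y)=\lim\operatorname{dir}(\varphi_n(x^n),\varphi_n(y^n))$ exists for all $y$ in a countable dense subset of $K\setminus\{x\}$. Let $\mathcal W$ consist of the limit points of $\pm(\operatorname{dir}(x,y),\psi(y))$ as $y\to x$ in that subset. The set $\mathcal W$ is compact and symmetric. Its first coordinates cover $\mathbb S$, because $x$ is full. Choose an odd Borel map $\Psi$ with graph in $\mathcal W$, for instance by taking lexicographic minima over half of the sphere.

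Suppose that a long pair $(u,e)$ and a short pair $(v,w)$ arise along the same indices. By Lemma 6, $\langle u,v\rangle>0$ implies $\langle e,w\rangle\ge0$. The negative of a short pair is short, so this also holds for the negative of a long pair.

By a diagonal choice, each element of $\mathcal W$ arises as a short pair within any prescribed sequence of indices. This gives (1) for long pairs. Each element of $\mathcal W$ is also, up to sign, a limit of pairs $(\operatorname{dir}(x,y),\psi(y))$, and these are long along every sequence of indices. This gives (1) for short pairs, which include the pairs $(u,\Psi(u))$. ■

Call a pair $(u,e)\in\mathbb S\times\mathbb S$ *compatible* if it satisfies (1). Limits and negatives of compatible pairs are compatible.

Call $v$ *regular* if it is a Lebesgue point of $\Psi$. If $u\perp v$, then $\langle\Psi(u),\Psi(\cdot)\rangle$ is nonnegative on one half of each cap around $v$ and nonpositive on the other half. Therefore
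$$u\perp v,\quad v\text{ regular}\quad\Longrightarrow\quad\Psi(u)\perp\Psi(v).\tag{2}$$
Our aim is to show that $\Psi$ agrees almost everywhere with an orthogonal matrix.

**Case $d\ge3$.** Here the claim is a measurable form of the theorem of Uhlhorn (1963). We derive it from the frame function theorem of Gleason (1957), in the version given in Lemma B.

**Proposition 8 (Directions are rigid for $d\ge3$)** *If $d\ge3$, then $\Psi$ agrees almost everywhere with an orthogonal matrix.*

**Proof** By (2), $\sum_i\Psi(v_i)\Psi(v_i)^T=I$ for almost every orthonormal basis $(v_i)$. By Lemma B, the entries of $\Psi(w)\Psi(w)^T$ agree with quadratic forms almost everywhere, and hence at all regular $w$.

Almost every $u$ is regular and has the property that $\sigma_u$-almost every $w$ is regular. For such $u$, the function $\langle\Psi(u),\Psi(w)\rangle^2$ of regular $w$ is given by a nonnegative quadratic form. This form vanishes on $u^\perp$ by (2) and equals $1$ at $u$, so it is $\langle u,w\rangle^2$. Taking signs from (1), we see that $\Psi$ preserves inner products on a set of full measure. ■

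**Case $d=2$.** Many maps of the circle preserve right angles, so a different argument is needed. We magnify $K$ near $x$ and show that the magnified embedding has an invertible derivative somewhere.

**Lemma 9 (Image angles dominate a measure)** *There is a measure $m$ of mass $\pi$ on the space $\mathbb R/\pi\mathbb Z$ of line directions, invariant under rotation by $\pi/2$, with the following property. If $(u,e)$ and $(u',e')$ are compatible and $u'\ne\pm u$, then the directions in the shorter open arc from $u$ to $u'$ have $m$-mass at most $\angle(e,e')$.*

**Proof** Let $J$ be rotation by $\pi/2$, and call $v$ *good* if $v$ and $Jv$ are regular. For good $v$ we have $\Psi(Jv)=\pm J\Psi(v)$ by (2). If $(u,e)$ is compatible and $u$ is in the open quadrant spanned by $v$ and $Jv$, then $e$ is in the closed quadrant spanned by $\Psi(v)$ and $\Psi(Jv)$.

Choose orthonormal coordinates in source and target so that $e_1$ is good, $\Psi(e_1)=e_1$ and $\Psi(e_2)=e_2$. For good $v$ in the open first quadrant, $\Psi(v)$ and $\Psi(Jv)$ lie in the closed first and second quadrants. This excludes the minus sign. As $\Psi$ is odd, $\Psi J=J\Psi$ on all good vectors.

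For good $e^{i\theta}$ write $\Psi(e^{i\theta})=e^{i\alpha(\theta)}$, where $\alpha(\theta)\in[0,\pi/2]$ for $\theta\in[0,\pi/2)$ and $\alpha(\theta+\pi/2)=\alpha(\theta)+\pi/2$. If $(e^{i\theta},e^{i\chi})$ is compatible, the quadrant property says that
$$\chi\in[\alpha(\theta'),\alpha(\theta')+\pi/2]\pmod{2\pi}\qquad\text{for good }\theta'\in(\theta-\pi/2,\theta).$$
In particular $\alpha$ is nondecreasing. Letting $\theta'$ tend to the two endpoints gives $\chi\in[\alpha(\theta-),\alpha(\theta+)]$ modulo $2\pi$.

For two compatible pairs with $\theta_1<\theta_2<\theta_1+\pi$, these representatives satisfy $\alpha(\theta_2-)-\alpha(\theta_1+)\le\chi_2-\chi_1\le\pi$. So the Stieltjes measure $m=d\alpha$ has the required properties. ■

The next lemma is a variant of the microset construction of Furstenberg (2008).

**Lemma 10 (Magnification)** *Suppose that $\overline{\dim}_B(K\cap B(x,\rho))>s$ for some $s>1$ and all $\rho>0$. Then there are a probability measure $\mu$ with support $K'\subseteq B(0,1)$ and finite-valued maps $G_j:K'\to\mathbb R^2$ such that:*

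- *$\mu(B(w,r))\le r^s$ for all $w$ and $r$;*
- *$G_j$ is $\delta_j'$-weakly isotonic, with $\delta_j'\to0$;*
- *for $w\ne y$ in $K'$, all limit points of $\big(\operatorname{dir}(w,y),\operatorname{dir}(G_j(w),G_j(y))\big)$ are compatible.*

**Proof** For each $j$ choose $t_j\le1/j$ and a $t_j$-separated set $Y_j\subseteq K\cap B(x,1/j)$ with at least $jt_j^{-s}$ points. Among balls of radius $r\ge t_j$, let $B(c_j,r_j)$ maximize $\#(Y_j\cap B)/r^s$. Comparison with $B(x,1/j)$ shows that $r_j\le1/j$ and that the chosen ball contains at least $j$ points of $Y_j$. Hence $c_j\to x$ and $r_j/t_j\to\infty$.

The uniform distribution on $(Y_j\cap B(c_j,r_j)-c_j)/r_j$ satisfies the growth bound for all $r\ge t_j/r_j$. Pass to a subsequence along which these measures converge weakly, and call the limit $\mu$.

Choose increasing $n_j$ such that $\delta_{n_j}$ and the Hausdorff distance from $X_{n_j}$ to $K$ are $o(r_j)$. Let $\iota_j(w)$ be a point of $X_{n_j}$ nearest to $c_j+r_jw$. Then $|\iota_j(w)-c_j-r_jw|=o(r_j)$ uniformly on $K'$. The maps $G_j=\varphi_{n_j}\circ\iota_j$ have the second property, and the limits in the third are short pairs. ■

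**Proposition 11 (Directions are rigid for $d=2$)** *Under the assumption of Lemma 10, $\Psi$ is an orthogonal matrix.*

**Proof** *Step 1: strips have large mass on average.* Fix a direction $\theta$ and project $\mu$ along it onto $[-1,1]$. Lines are $\mu$-null, so the distribution function $H$ is continuous. Call $w$ *bad for $\theta$* if its projection $t$ satisfies $|H(t')-H(t)|<|t'-t|/32$ for some $t'\in[-1,1]$.

By Riesz's rising sun lemma, the $t\in(-1,1)$ with such a $t'>t$ form disjoint intervals $(a,b)$ with $H(b)-H(a)\le(b-a)/32$. The same holds for $t'<t$. So the bad points have $\mu$-mass at most $1/8$. By Markov's inequality, there is a set $E\subseteq K'$ with $\mu(E)\ge1/2$ whose points are bad only for directions of total $m$-mass at most $\pi/4$.

Let $w\in E$ and $y\in K'\setminus\{w\}$. By the invariance of $m$, the directions making an angle of at least $\pi/4$ with $y-w$ have mass at least $\pi/2$. So for directions of total mass at least $\pi/4$, the open strip between the parallel lines through $w$ and $y$ has $\mu$-mass at least $|w-y|/(32\sqrt2)$.

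A point $z$ off the line $wy$ lies in this strip exactly when the direction lies in the arc between $\operatorname{dir}(z,w)$ and $\operatorname{dir}(z,y)$. Let $a_{w,y}(z)$ be the $m$-mass of that arc. Fubini's theorem gives
$$\int a_{w,y}\,d\mu\ge c_0|w-y|,\qquad c_0=1/60.\tag{3}$$

*Step 2: the embedding does not collapse.* Take all limits in $j$ along a fixed free ultrafilter, allowing the value $\infty$. In a triangle $PYZ$, the angle at $Z$ is at most $\pi\min\{1,|PY|/|PZ|\}$. Lemmas 9 and 10 therefore give
$$a_{w,y}(z)\le\pi\min\Big\{1,\ \lim_j\frac{|G_j(y)-G_j(w)|}{|G_j(z)-G_j(w)|}\Big\}.\tag{4}$$
Since $s>1$, we can choose $\rho>0$ such that $2\pi\int_{B(w,\rho)}|z-w|^{-1}d\mu(z)<c_0/2$ for all $w$. Choose a relatively open set $Q\subseteq K'$ of diameter less than $\rho$ with $\mu(Q\cap E)>0$, and put $D_j=\operatorname{diam}G_j(Q)$. For $w\in Q\cap E$ we claim that
$$\lambda(y):=\lim_j\frac{|G_j(y)-G_j(w)|}{D_j|y-w|}\ \ge\ c_1:=\frac{c_0}{4\pi}\qquad\text{for all }y\in K'\setminus\{w\}.\tag{5}$$

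Otherwise, choose a violating $y$ for which $t=|y-w|$ exceeds half the supremum over all violating points. Every $z$ with $|z-w|\ge2t$ then has $\lambda(z)>\lambda(y)$. Using this in (4), and the bound $\pi$ for the remaining $z$, we get $a_{w,y}(z)\le2\pi t/|z-w|$ throughout.

If $|z-w|\ge\rho$, weak isotonicity gives $|G_j(z)-G_j(w)|\ge D_j/2$ for large $j$. For these $z$, (4) gives $a_{w,y}(z)\le2\pi c_1t=c_0t/2$. Integrating the first bound inside $B(w,\rho)$ and the second outside contradicts (3). This proves (5).

*Step 3: differentiation.* Fix $w_0\in Q$, and define $G(y)=\lim_j(G_j(y)-G_j(w_0))/D_j$ on $Q$. Then $|G|\le1$. By compatibility, $\langle y'-y,v\rangle>0$ implies $\langle G(y')-G(y),\Psi(v)\rangle\ge0$. Hence the nondecreasing function
$$h_v(t)=\sup\big(\{-1\}\cup\{\langle G(y),\Psi(v)\rangle:y\in Q,\ \langle y,v\rangle\le t\}\big)$$
satisfies $h_v(t-)\le\langle G(y),\Psi(v)\rangle\le h_v(t)$ at $t=\langle y,v\rangle$.

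By Marstrand's theorem, there is a good $v$ such that the projections of $\mu$ onto both $v$ and $Jv$ are absolutely continuous. Monotone functions are differentiable almost everywhere, and $\Psi(v),\Psi(Jv)$ form a basis. So at $\mu$-almost every $w\in Q$ there is a matrix $M$ with
$$G(y)-G(w)=M(y-w)+o(|y-w|),\qquad y\in Q.$$
By Lemma A we can choose such a $w$ that lies in $E$ and is full in $K'$. Then (5) gives $|Mu|\ge c_1$ for every $u\in\mathbb S$, and every pair $(u,Mu/|Mu|)$ is compatible.

By (1), $M^T\Psi(v)$ is a positive multiple of $v$ for every $v$. By (2), $M^{-T}$ preserves right angles, so it is a multiple of an orthogonal matrix. ■

**Proof of Part 1 of Theorem 3** There are three non-collinear full points $x_0,x_1,x_2$ to which Proposition 8 or 11 applies. For $d\ge3$ this follows from admissibility and Lemma A. For $d=2$, choose $1<s<\dim_PK$. The points with a neighborhood in $K$ of upper box dimension at most $s$ form a set of packing dimension at most $s$. The same bound holds for the non-full points, so the remaining points do not lie on a line.

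Suppose that $\operatorname{err}(\varphi_n)$ stays away from zero along a subsequence. Pass to a further subsequence on which the maps $\Psi$ at $x_0,x_1,x_2$ are almost everywhere orthogonal matrices $O_0,O_1,O_2$. By (1), the only compatible pairs at $x_i$ are $(u,O_iu)$. Thus
$$\operatorname{dir}(\varphi_n(x_i^n),\varphi_n(y_n))\to O_i\operatorname{dir}(x_i,y)\qquad\text{whenever }X_n\ni y_n\to y\ne x_i.$$
Composing with similarities, we may assume $O_0=I$, $\varphi_n(x_0^n)=x_0$ and $|\varphi_n(x_1^n)-x_0|=|x_1-x_0|$.

Let $y_n\to y$ along any subsequence. If $y$ is off the line $x_0x_1$, the image of the triangle $x_0^nx_1^ny_n$ has the correct base length and, in the limit, the correct base angles. Hence $|\varphi_n(y_n)-x_0|\to|y-x_0|$, and so $\varphi_n(y_n)\to y$. In particular $\varphi_n(x_2^n)\to x_2$, and the same argument then handles $y$ off the line $x_0x_2$. The remaining case $y=x_0$ follows from Part 1 of Lemma 6. By compactness, $\max_{X_n}|\varphi_n-\mathrm{id}|\to0$, a contradiction. ■

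**Proof of Part 2 of Theorem 3** We use the gluing argument of Kleindessner and von Luxburg. Part 1 gives similarities $S_n^i$ such that $S_n^i\varphi_n-\mathrm{id}\to0$ uniformly on the sample points in $K_i$. If $K_i$ and $K_j$ share $d+1$ affinely independent sample points, the affine maps $S_n^j(S_n^i)^{-1}$ converge to the identity. By induction, so does $S_n^1(S_n^i)^{-1}$ for every $i$. Hence $S_n^1$ works on the whole sample. ■

## 5. Proof of Theorem 4 (the error rate)

We first show that half of the set is recovered with error $O(\varepsilon)$, and then locate every sample point from that half. The first part is a compactness argument that linearizes the comparisons. It needs an infinitesimal version of Proposition 8.

**Lemma 12 (Infinitesimal rigidity of right angles)** *Let $d\ge3$, and let $A:\mathbb S\to\mathbb R^d$ be measurable with $A(v)\perp v$. Suppose that $\langle A(v),w\rangle+\langle A(w),v\rangle=0$ for almost every orthogonal pair. Then $A(v)=Wv$ almost everywhere, for a skew-symmetric matrix $W$.*

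**Proof** We first show that $A$ is essentially bounded. Let $g_M$ be the indicator of $\{|A|>M\}$. For almost every $v$ with $\mathcal Rg_M(v)\le1/2$, we have $|\langle A(v),w\rangle|\le M$ on half of $\mathbb S\cap v^\perp$. This forces $|A(v)|\le C_dM$. So $g_{C_dM}\le2\mathcal Rg_M$, and hence $g_{C_d^2M}\le4\mathcal R^2g_M$, almost everywhere.

For $d\ge3$, $\mathcal R^2g(v)$ is the integral of $g$ against an absolutely continuous probability measure, which is the same for all $v$ up to rotation. Hence $4\mathcal R^2g_M<1$ everywhere for large $M$, which proves boundedness.

The matrices $A(v_i)v_i^T+v_iA(v_i)^T$ sum to zero over almost every orthonormal basis. By Lemma B, $\langle A(v),e\rangle\langle v,e\rangle$ is almost everywhere a quadratic form in $v$, for each fixed $e$. As $A$ is bounded, this form vanishes on $e^\perp$ and is divisible by $\langle v,e\rangle$. So $A$ is linear, and $A(v)\perp v$ makes it skew-symmetric. ■

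Let $\mathcal M$ be the class of measures $\lambda$ on $B(0,2)$ of mass at most one with $\lambda(B(x,r))\le r^s/(c_d\kappa)$ for all $x$ and $r$. In the setting of Theorem 4, Frostman's lemma gives a probability measure $\mu\in\mathcal M$ on $X^\varepsilon$. Extend $\varphi$ to $F:X^\varepsilon\to\mathbb R^d$ by composing it with a Borel nearest-point map. Then $F$ is $5\varepsilon$-weakly isotonic.

**Proposition 13 (Linear error on half of the mass)** *There is $C_0=C_0(d,s,\kappa)$ such that some similarity $S$ satisfies $\mu\{x:|SF(x)-x|\le C_0\varepsilon\}\ge1/2$.*

**Proof** Let $\eta$ be the infimum of the bounds that can be achieved, over all $S$, on a set of mass at least $1/2$. If the claim fails, there are instances $(X_n,\varphi_n,\varepsilon_n,\mu_n,F_n)$ with $\eta_n/\varepsilon_n\to\infty$. We have $\eta_n\le\operatorname{err}(\varphi_n)+\varepsilon_n\le2$, so $\varepsilon_n\to0$. Along a subsequence, $X_n$ converges to a compact set that carries a probability measure in $\mathcal M$. That set has dimension at least $s$, so Theorem 3 gives $\eta_n\to0$.

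After composing with similarities, write $F_n=\mathrm{id}+\eta_nu_n$ with $\mu_n\{|u_n|\le2\}\ge1/2$. To allow for large values of $u_n$, we use the compact space
$$Z=\{\zeta=(y,\beta,b):\ y\in B(0,2),\ \beta\ge0,\ b\in\mathbb R^d,\ \beta^2+|b|^2=1\}.$$
Points with $\beta>0$ are called *finite* and are identified with pairs $(y,b/\beta)$. Let $\nu_n$ be the image of $\mu_n$ under $y\mapsto(y,u_n(y))$. Passing to a subsequence, assume $\nu_n\to\nu$ weakly. The finite points have $\nu$-mass at least $1/2$.

Fix a countable family $\mathcal F$ of continuous functions $Z\to[0,1]$ containing the constant $1$. Choose it so that each neighborhood of each $\zeta$ contains the support of some $f\in\mathcal F$ with $f(\zeta)>0$. The $y$-marginals of $f\nu$ and $f\nu_n$ belong to $\mathcal M$. Denote their projected densities from Lemma C by $\varrho_f(v,t)$ and $\varrho_{f,n}(v,t)$.

*Step 1: comparisons become equations on bisectors.* For finite points $p=(x,a)$ and $p'=(x',a')$ with $x\ne x'$, put
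$$v=\operatorname{dir}(x,x'),\qquad t=\big\langle\tfrac{x+x'}2,v\big\rangle,\qquad\bar a=\tfrac{a+a'}2,\qquad\Delta=\frac{a'-a}{|x'-x|}.$$
Let $B(p,p')$ be the projection of $\Delta$ onto $v^\perp$, and define
$$L_{p,p'}(\zeta)=\langle b-\beta\bar a,v\rangle+\beta\langle B(p,p'),y-x\rangle.$$
We claim that for $\nu\times\nu$-almost every finite pair and all $f\in\mathcal F$,
$$L_{p,p'}\text{ has constant nonzero sign on }\operatorname{supp}f\quad\Longrightarrow\quad\varrho_f(v,t)=0.\tag{6}$$

Exchanging $p$ and $p'$ changes the sign of $L$, so it suffices to treat the positive sign. If (6) fails, there are $f$ and $c,\tau>0$ with the following property. Within the open set $\Omega$ defined by
$$|a|,|a'|<1/c,\qquad|x-x'|>c,\qquad\min_{\operatorname{supp}f}L_{p,p'}>3c,$$
the pairs with $\varrho_f(v,t)>4\tau$ have mass greater than $2\tau$.

By Parts 1 and 3 of Lemma C, choose $\Lambda$ so large that the truncation error $T_f^\Lambda(v)$ exceeds $\tau$ only on $\nu\times\nu$-mass less than $\tau$. We can require the same of $T_{f,n}^\Lambda$ and $\nu_n\times\nu_n$, for all $n$. The open set $\Omega\cap\{\varrho_f^\Lambda(v,t)>3\tau\}$ then has mass greater than $\tau$ under $\nu\times\nu$, and hence under $\nu_n\times\nu_n$ for large $n$. So it contains a pair on the graph of $u_n$ with $T_{f,n}^\Lambda(v)\le\tau$.

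The functions $\varrho_{f,n}^\Lambda$ converge uniformly to $\varrho_f^\Lambda$, which is Lipschitz in $t$. For large $n$, therefore, $\varrho_{f,n}(v,\cdot)>0$ on $(t-2c\eta_n,t-c\eta_n)$. Consequently there is a point $\zeta=(y,\beta,b)\in\operatorname{supp}f$ on the graph of $u_n$ with
$$-2c\eta_n<\langle y,v\rangle-t<-c\eta_n.$$
This gives $|y-x'|-|y-x|\ge c^2\eta_n/4>5\varepsilon_n$, so $F_n(y)$ is closer to $F_n(x)$ than to $F_n(x')$. On the other hand, expanding $F_n=\mathrm{id}+\eta_nu_n$ gives
$$\begin{aligned}
&\frac{\big\langle F_n(y)-\frac{F_n(x)+F_n(x')}2,\ F_n(x')-F_n(x)\big\rangle}{|x'-x|}\\
&\qquad=(\langle y,v\rangle-t)(1+\eta_n\langle\Delta,v\rangle)+\frac{\eta_n}\beta\Big(L_{p,p'}(\zeta)+\eta_n\langle b-\beta\bar a,\Delta\rangle\Big).
\end{aligned}$$
The last bracket is at least $3c-O(\eta_n)>0$, and $\beta\le1$. So the expression is at least $c\eta_n-O(\eta_n^2)>0$, which says that $F_n(y)$ is closer to $F_n(x')$. This contradiction proves (6).

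*Step 2: the view from one point.* Almost every finite $p=(x,a)$ has two properties. First, (6) holds for almost every finite $p'$. Second, the image of $\nu|_U$ under $\zeta\mapsto\pm\operatorname{dir}(x,y)$ is equivalent to $\sigma$. Here $U$ is the set of finite points, or any member of a fixed countable base of that set which contains $p$. The second property is Part 2 of Lemma C. Call such a $p$ *typical*, and fix one. The second property implies:

$(\star)$ Given a $\nu$-null set, for $\sigma$-almost every $v$ there are finite points $p_j=(x_j,a_j)\to p$ outside it with $x_j\in(x+\mathbb Rv)\setminus\{x\}$.

Define a finite measure on $Z\times\mathbb S$ by $\omega(d\zeta,dv)=|y-x|^{-1}\nu(d\zeta)\,\sigma_{\operatorname{dir}(x,y)}(dv)$. For $f\in\mathcal F$ and continuous $g$,
$$\int f(\zeta)g(v)\,d\omega=c_d'\int g(v)\,\varrho_f(v,\langle x,v\rangle)\,d\sigma(v).\tag{7}$$
To see this, integrate $f(\zeta)g(v)(2h)^{-1}\mathbf 1\{|\langle y-x,v\rangle|\le h\}$ against $\nu\times\sigma$ in both orders, and let $h\to0$. The inner integrals are dominated by multiples of $|y-x|^{-1}$ and $\sup_t\varrho_f(v,t)$ respectively, and both are integrable.

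By (7), we can write $\omega=\omega_v(d\zeta)\sigma(dv)$, where for almost every $v$ the measure $\omega_v$ is carried by
$$Z_v=\{\zeta:\ \varrho_f(v,\langle x,v\rangle)>0\text{ for all }f\in\mathcal F\text{ with }f(\zeta)>0\}.$$
Under the finite part of $\omega$, the law of $(\pm\operatorname{dir}(x,y),v)$ is equivalent to the uniform law on orthogonal pairs. So for almost every $v$, the directions of $y-x$ under the finite part of $\omega_v$ have a law equivalent to $\sigma_v$. In particular they span $v^\perp$.

Take such a $v$ for which all $\varrho_f(v,\cdot)$ are continuous. Take points $p_j$ from $(\star)$ that satisfy (6), and let $B_j$ be the projection of $(a_j-a)/\langle x_j-x,v\rangle$ onto $v^\perp$. Let $(\vartheta,B)$ be a limit point of $(1,B_j)/|(1,B_j)|$. Then
$$\vartheta\langle b-\beta a,v\rangle+\beta\langle B,y-x\rangle$$
is a uniform limit of nonzero multiples of $L_{p,p_j}$.

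This function vanishes on $Z_v$. Otherwise it has constant nonzero sign on the support of some $f$ with $\varrho_f(v,\langle x,v\rangle)>0$. But then (6) gives $\varrho_f(v,\langle(x+x_j)/2,v\rangle)=0$ along a subsequence, contradicting continuity.

The spanning property excludes $\vartheta=0$. It follows that $B_j$ converges to the unique vector $A(v)\in v^\perp$ satisfying
$$\langle b-\beta a,v\rangle+\beta\langle A(v),y-x\rangle=0\qquad\text{on }Z_v.\tag{8}$$
In particular, the limit does not depend on the choice of the $p_j$. Multiplying (8) by $\beta(y-x)$ and integrating against $\omega_v$ gives an invertible linear system for $A(v)$, so $A$ is measurable.

Equation (8) holds $\omega$-almost everywhere. For $\nu$-almost every $\zeta$ with $\beta=0$, it says that
$$b\text{ is parallel to }y-x.\tag{9}$$
For $\nu$-almost every finite $p'$, with $w=\operatorname{dir}(x,x')$, it says that
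$$\langle B(p,p'),v\rangle=-\langle A(v),w\rangle\qquad\text{for }\sigma_w\text{-almost every }v.\tag{10}$$

Apply $(\star)$ again, in direction $w$, now also avoiding the exceptional set of (10). The resulting vectors $B_j$ converge to $A(w)$, so $\langle A(w),v\rangle=-\langle A(v),w\rangle$ for almost every orthogonal pair. By Lemma 12, $A(v)=W_pv$ with $W_p$ skew-symmetric. Substituting this in (10) gives
$$a'-a-W_p(x'-x)\in\mathbb R(x'-x)\qquad\text{for }\nu\text{-almost every finite }(x',a').\tag{11}$$

*Step 3: two points determine the limit.* Choose typical points $p,p'$ with $x\ne x'$ such that (11) holds for this pair. By (9), almost every $\zeta$ with $\beta=0$ has $y$ on the line $xx'$. Lines are null, so $\nu$ is carried by finite points.

Subtract the field $a+W_p(y-x)$ from the second coordinate, and translate so that $x=0$. By (11) at $p$, we have $a'=\ell'x'$, and almost every $(x'',a'')$ has $a''=\ell''x''$, for scalars $\ell',\ell''$. Put $W=W_{p'}-W_p$. Then (11) at $p'$ reads
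$$\ell''x''-\ell'x'-W(x''-x')\in\mathbb R(x''-x').$$
Thus $Ww\in\operatorname{span}(x',w)$ for almost every direction $w$. By continuity, $W$ preserves every two-dimensional subspace containing $x'$. Since $d\ge3$, this gives $Wx'\in\mathbb Rx'$, and so $Wx'=0$. Now $Ww$ is orthogonal to both $x'$ and $w$, whence $W=0$. The displayed relation then forces $\ell''=\ell'$ almost everywhere.

In the original coordinates, $\nu$ is therefore carried by the graph of a map $y\mapsto Ny+k$, where $N=\ell'I+W_p$. By weak convergence, $\mu_n\{|u_n(y)-Ny-k|<1/4\}\to1$. The maps $S_n(z)=e^{-\eta_nN}z-\eta_nk$ are similarities, and on these sets
$$|S_nF_n(y)-y|\le\eta_n/4+O(\eta_n^2).$$
This contradicts the definition of $\eta_n$. ■

Arias-Castro, Berenfeld and Kane locate further points from a ball that has already been recovered. The last step is a quantitative version of that idea for thin sets.

**Proof of Theorem 4** Compose $\varphi$ with the similarity from Proposition 13, and let $E=\{|F-\mathrm{id}|\le C_0\varepsilon\}$. As $\mu(E)\ge1/2$, a maximal $2\varepsilon$-separated subset of $E$ has at least $c\varepsilon^{-s}$ points. Hence
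$$\operatorname{vol}(E^\varepsilon)\ge c\,\varepsilon^{d-s}.\tag{12}$$

Fix $z\in X$, put $z'=\varphi(z)$, and suppose that $D=|z-z'|>0$. Write $t(x)=|x-z|$ and $t'(x)=|x-z'|$. Each $x\in E^\varepsilon$ is within $3\varepsilon$ of a sample point whose image is within $(C_0+2)\varepsilon$ of $x$. Let $C_1=2C_0+7$. By the comparisons centered at $z$, no two points $x_1,x_2\in E^\varepsilon$ satisfy both
$$t(x_2)-t(x_1)>C_1\varepsilon\qquad\text{and}\qquad t'(x_1)-t'(x_2)>C_1\varepsilon.$$
Consider the image of $E^\varepsilon$ in the $(t,t')$-plane. On each line $t+t'=\text{const}$, its $t$-coordinates differ by at most $C_1\varepsilon$. Since $E^\varepsilon\subseteq B(0,3)$, the sum $t+t'$ ranges over an interval of length at most $12$. So the image has area at most $12C_1\varepsilon$.

Let $h$ be the coordinate along the line $zz'$, and let $r$ be the distance from that line. From $t^2=h^2+r^2$ and $t'^2=(h-D)^2+r^2$ we obtain
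$$r^{d-2}\,dr\,dh=\frac{r^{d-3}\,t\,t'}D\,dt\,dt'.$$
On $E^\varepsilon$ we have $r\le t\le4$ and $t'\le4+D$. Therefore $\operatorname{vol}(E^\varepsilon)\le C\varepsilon(4+D)/D$. Together with (12), this gives
$$\frac D{4+D}\le C\varepsilon^{s-d+1}.$$
If the right side is at most $1/2$, then $D\le8C\varepsilon^{s-d+1}$ for every $z\in X$. Otherwise the theorem follows from $\operatorname{err}(\varphi)\le1$. ■

## 6. Discussion

For $d\ge2$, the dimension of the domain can replace all the topological assumptions used so far, and the critical value is $d-1$. For $d\ge3$, the excess over this value is exactly the worst-case exponent.

Three questions remain open. (1) In the plane we prove convergence but no rate. Both Lemma 12 and the continuity of the projected densities use $d\ge3$. (2) The constant in Theorem 4 comes from a compactness argument and is not explicit. (3) The examples in Proposition 5 are disconnected, so they do not rule out faster rates on more regular domains.

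## References

E. Arias-Castro. Some theory for ordinal embedding. *Bernoulli*, 23(3):1663–1693, 2017.

E. Arias-Castro, C. Berenfeld, and D. Kane. Theoretical foundations of ordinal multidimensional scaling, including internal and external unfolding. arXiv:2310.00211, 2023.

E. Coda and E. Arias-Castro. Theoretical foundations of ordinal spherical multidimensional scaling. arXiv:2609.07852, 2026.

J. Ellenberg and L. Jain. Convergence rates for ordinal embedding. arXiv:1904.12994, 2019.

H. Furstenberg. Ergodic fractal measures and dimension conservation. *Ergodic Theory Dynam. Systems*, 28:405–422, 2008.

A. Gleason. Measures on the closed subspaces of a Hilbert space. *J. Math. Mech.*, 6:885–893, 1957.

H. Groemer. *Geometric Applications of Fourier Series and Spherical Harmonics*. Cambridge University Press, 1996.

M. Kleindessner and U. von Luxburg. Uniqueness of ordinal embedding. In *Conference on Learning Theory (COLT)*, 2014.

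P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

P. Mattila. *Fourier Analysis and Hausdorff Dimension*. Cambridge University Press, 2015.

T. Orponen. On the dimension and smoothness of radial projections. *Anal. PDE*, 12:1273–1294, 2019.

R. Shepard. Metric structures in ordinal data. *J. Math. Psych.*, 3:287–315, 1966.

U. Uhlhorn. Representation of symmetry transformations in quantum mechanics. *Ark. Fys.*, 23:307–340, 1963.

## Appendix A. Additional lemmas

These three lemmas are known in substance. We prove the forms used above.

**Lemma A (Most points are full)** *The non-full points of any set $K\subseteq\mathbb R^d$ lie on countably many Lipschitz graphs over hyperplanes. In particular, they have packing dimension at most $d-1$.*

**Proof** If $x$ is not full, there are $k\in\mathbb N$ and $v$ in a fixed countable dense subset of $\mathbb S$ such that $|\langle\operatorname{dir}(x,y),v\rangle|\le1-1/k$ for all $y\in K$ with $0<|y-x|\le1/k$. Split the points that share $(v,k)$ into countably many sets of diameter at most $1/k$. On each of them, the projection onto $v^\perp$ has a Lipschitz inverse. ■

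**Lemma B (Measurable frame functions)** *Let $d\ge3$ and $f\in L^\infty(\mathbb S)$. If $\sum_if(v_i)$ has the same value for almost every orthonormal basis, then $f$ agrees almost everywhere with a quadratic form.*

**Proof** Conditioning on $v_1$ shows that $f+(d-1)\mathcal Rf$ is constant. The Funk transform annihilates spherical harmonics of odd degree and multiplies those of degree $2j$ by
$$(-1)^j\prod_{i=1}^j\frac{2i-1}{d+2i-3}$$
(Groemer, 1996, Section 3.4). For $d\ge3$ each factor is less than one, so the multiplier equals $-1/(d-1)$ only for $j=1$. Hence $f$ has components only in degrees $0$ and $2$. ■

For $\lambda\in\mathcal M$, with $\hat\lambda(\xi)=\int e^{-2\pi i\langle x,\xi\rangle}d\lambda(x)$, put
$$\varrho^\Lambda(v,t)=\int_{|r|\le\Lambda}\hat\lambda(rv)e^{2\pi irt}\,dr,\qquad T^\Lambda(v)=\int_{|r|>\Lambda}|\hat\lambda(rv)|\,dr.$$
The next lemma combines standard projection estimates (Mattila, 2015) with a radial projection identity as in Orponen (2019).

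**Lemma C (Projections)** *Let $d\ge3$ and $d-1<q<s\le d$. The following hold for $\lambda\in\mathcal M$, with constants independent of $\lambda$.*

1. *$\int T^\Lambda d\sigma\le C\Lambda^{1-q/2}$. For almost every $v$, the image of $\lambda$ under $\langle\cdot,v\rangle$ has a continuous density $\varrho(v,\cdot)$, and $|\varrho-\varrho^\Lambda|\le T^\Lambda(v)$. In particular $\sup_t\varrho(v,t)\le2+T^1(v)$.*
2. *For $\lambda$-almost every $x$, the image of $\lambda$ under $y\mapsto\pm\operatorname{dir}(x,y)$ is equivalent to $\sigma$, with antipodal points identified.*
3. *$(\lambda\times\lambda)\{\operatorname{dir}(x,y)\in V\}\to0$ as $\sigma(V)\to0$, uniformly in $\lambda$.*

**Proof** The growth bound and the Fourier formula for the energy (Mattila, 1995, Lemma 12.12) give
$$\int|\hat\lambda(\xi)|^2|\xi|^{q-d}\,d\xi=c\iint|x-y|^{-q}\,d\lambda\,d\lambda\le C.\tag{13}$$
In polar coordinates this bounds $\iint|\hat\lambda(rv)|^2|r|^{q-1}\,dr\,d\sigma(v)$. Since $q>2$, the Cauchy–Schwarz inequality and Fourier inversion give Part 1.

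Next we use the identity $\int_{\mathbb S}\int_{v^\perp}g\,d\xi\,d\sigma(v)=c\int g(\xi)|\xi|^{-1}d\xi$. With (13), it shows that for almost every $v$ the projection of $\lambda$ onto $v^\perp$ has a density $h_v\in L^2$. Splitting frequencies at $\Lambda$ gives
$$\int_V\|h_v\|_2^2\,d\sigma(v)\le C\big(\Lambda^{d-1}\sigma(V)+\Lambda^{d-1-q}\big).\tag{14}$$
Write $h_v(x)$ for the value of $h_v$ at the projection of $x$. For bounded continuous $g$, even in its second argument,
$$\iint g(x,\operatorname{dir}(x,y))\,\frac{d\lambda(y)\,d\lambda(x)}{|x-y|^{d-1}}=c\iint g(x,v)\,h_v(x)\,d\lambda(x)\,d\sigma(v).\tag{15}$$

If $\lambda(dy)$ is replaced by a mollification, and $h_v$ by the corresponding density, then (15) is integration in polar coordinates about $x$. Now remove the mollification. The left side converges, because the region $|x-y|<r$ contributes $O(r^{s-d+1})$ uniformly. On the right, the projection of $g(\cdot,v)\lambda$ has density at most $\|g\|_\infty h_v$ in absolute value, and the mollified densities converge to $h_v$ in $L^2$. Dominated convergence applies by (14). This proves (15), which then extends to nonnegative Borel $g$.

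For almost every $v$ we have $h_v(x)>0$ at $\lambda$-almost every $x$, so (15) gives Part 2. Taking for $g$ the indicator of $V\cup(-V)$ and using (14) gives Part 3. ■

## Appendix B. Proof of Proposition 5

**Part 1.** Let $K=D\times\{0,3\}$, where $D$ is the closed unit ball of $\mathbb R^{d-1}$, and let $\varphi(u,t)=(u,2t)$. Distances within a disc are at most $2$ and do not change. Distances between the discs change from $\sqrt{|u-u'|^2+9}$ to $\sqrt{|u-u'|^2+36}$. So $\varphi$ is isotonic.

Restrict $\varphi$ to samples containing $(0,0)$, $(e_1,0)$ and $(0,3)$. A similarity of scale $\lambda$ with error $e$ must satisfy $|\lambda-1|\le2e$ and $|6\lambda-3|\le2e$. Hence $e\ge3/14$.

**Parts 2 and 3.** Fix integers $N_k\ge2$, and put
$$\varepsilon_0=\tfrac1{10},\qquad\eta_k=\varepsilon_{k-1}/N_k,\qquad\varepsilon_k=\varepsilon_{k-1}N_k^{-1/\gamma}.$$
Then $\eta_k=\varepsilon_k^\gamma\varepsilon_{k-1}^{1-\gamma}\ge\varepsilon_k$. Start from $T_0=[0.9,1]$. To obtain $T_k$, cut each interval of $T_{k-1}$ into $N_k$ equal pieces, and keep the initial closed segment of length $\varepsilon_k$ of each piece. Let $T=\bigcap_kT_k$.

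Give each interval of $T_k$ mass $(10\varepsilon_k)^\gamma$. This defines a probability measure on $T$. An interval of length $r\in[\varepsilon_k,\varepsilon_{k-1}]$ meets at most $2+r/\eta_k$ intervals of $T_k$, so its mass is at most $30r^\gamma$. Define
$$\Sigma=\{w\in\mathbb S:|w-e_1|\le\tfrac1{10}\},\qquad K=\{0\}\cup\{tw:t\in T,\ w\in\Sigma\}.$$
The product of the measure on $T$ with the uniform distribution on $\Sigma$ gives balls of radius $r$ mass at most $C_dr^s$. Hence $\mathcal H^s_\infty(K)\ge\kappa_0(d)$.

Let $X_k$ consist of $0$ and the points $tw$, where $t$ is the left endpoint of an interval of $T_k$ and $w$ runs through a finite $\varepsilon_k$-net of $\Sigma$ containing $e_1$. Then $X_k$ is a $2\varepsilon_k$-dense subset of $K$. Let $\varphi_k$ move $0$ to $(\eta_k/4)e_1$ and fix all other points.

Distances not involving $0$ are at most $0.3$ and do not change. Distances from $0$ to the other points exceed $0.8$ before and after the move. Each changes by at most $\eta_k/4$, while unequal ones differ by at least $\eta_k$. So $\varphi_k$ is isotonic.

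The set $X_k$ contains $0.9e_1$ and a point $te_1$ with $t\ge0.95$. A similarity of scale $\lambda$ with error $e$ therefore satisfies
$$|\lambda-1|\le40e,\qquad|\lambda(0.9-\eta_k/4)-0.9|\le2e.$$
These inequalities give $\eta_k/4\le38e$, so $\operatorname{err}(\varphi_k)\ge\eta_k/152$.

For Part 2, take $k=1$ and $N_1=\lceil\varepsilon^{-\gamma}\rceil+1$. Then $2\varepsilon_1\le\varepsilon$ and $\eta_1\ge\varepsilon^\gamma/30$.

For Part 3, take $\varepsilon=2\varepsilon_k$. Choose each $N_k$ so large that $\varepsilon_{k-1}^{1-\gamma}/304\ge1/\log(1/\varepsilon)$. If $s=d$, then $T=[0.9,1]$ and $\eta_k=\varepsilon_k$, so $K$ has nonempty interior and $\operatorname{err}(\varphi_k)\ge\varepsilon/304$. ■
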